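# Locating the Vaccine Coverage at Which Following Distancing Guidelines Can Backfire in an SIR Mean Field Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the epidemic mean field game of Liu, Yang, Larsen, Martinez and Dayanıklı, followers of a strict distancing guideline reduce their vaccination. We ask when this trade-off overshoots, so that a follower spends more time infected than an otherwise identical individual who ignores the guideline. We keep the quadratic costs of that model, and assume that immunity lasts and that the constraint of nonnegative socialization does not bind. Let $V_0$ and $V_1$ be the vaccine coverages of the follower and the indifferent individual, measured net of removal by infection. On every horizon and contact network, a constant guideline can backfire only if $\sqrt{1-V_0}+\sqrt{1-V_1}<1$, which requires $V_1>3/4$. A time-dependent guideline can backfire only in a larger explicit region, which requires $V_1>1-1/e$. Both regions are sharp. We then solve the well-mixed game with constant guidelines in the limit of a small seed and a long horizon. In this limit, $3/4$ is also the sharp threshold for the population as a whole, and at high transmissibility partial trust in authority can be worse than no trust by an arbitrarily large factor.

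## Introduction

People who are protected in one way tend to protect themselves less in other ways [11]. In epidemics, this links social distancing to vaccination. Andrews and Bauch [1] found in network simulations that the two interventions interfere with each other. Avery, Chen and McAdams [3] showed that a distancing subsidy can raise steady-state prevalence when vaccination is voluntary. Dasaratha [5] gave conditions under which the distancing response outweighs the direct effect of a policy, and Kim and Ghim [8] studied how the timing of public protection changes private distancing. That protection can backfire is therefore known. These works do not say how far a forward-looking population must be from backfiring during an arbitrary outbreak.

Liu, Yang, Larsen, Martinez and Dayanıklı [10] introduced a model in which this question becomes concrete. Building on the guideline-based costs of [2], they let authority *followers* and authority *indifferents* choose both socialization and vaccination. In their experiments, a strict guideline pushes the followers' vaccination below that of the indifferents. They nevertheless find that following is protective, and they recommend building trust. A sequel with linear vaccination costs [9] proves a bang-bang structure, extending [7], and again observes the trade-off numerically. Neither paper bounds its size.

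In this work, we ask whether a follower can lose more by vaccinating less than she gains by distancing. We study the model of [10] without waning of immunity, at equilibria where the follower's socialization is given by the first-order formula of [10].

Our main result determines, up to its boundary, the set of vaccine coverages at which this can happen. The set does not depend on the transmission rate, the cost coefficients, the contact network or the horizon. It begins at coverage $3/4$ for constant guidelines and at $1-1/e$ for time-dependent ones. We also find the limit of all equilibria of the well-mixed game with constant guidelines, as the seed vanishes over a long horizon, and use it to compare whole populations. To our knowledge, parameter-free thresholds for this trade-off have not been obtained before.

## Multi-Population Mean Field Game

Each individual responds optimally to an aggregate infection pressure, and this pressure is generated by the responses of all groups. A single individual does not affect the aggregate, so two comparisons are possible. The first takes one equilibrium and compares two individuals who differ only in authority perception. The second changes the guideline or the share of followers and compares the resulting equilibria. We treat both. Our results need neither a short horizon nor uniqueness of equilibrium.

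## Model

### Population Structure

There are finitely many groups $k\in[K]$, with proportions $m^k>0$ and connection strengths $w(k,l)\in[0,1]$. The population is *well mixed* if $w\equiv1$. Each group has positive parameters $\beta^k,\gamma^k,\kappa^k,c_\lambda^k,c_\nu^k,c_{\mathsf I}^k$. We omit $k$ when it is clear from context.

### Infection States, Controls and Transitions

An individual has a state $X_t\in\{\mathsf S,\mathsf I,\mathsf R\}$ for $t\in[0,T]$. She chooses a socialization level $\alpha_t\in[0,1]$ and a vaccination level $\nu_t\ge0$. Her transition rates are:

- $\mathsf S\to\mathsf I$: $\beta\alpha_tZ_t$, where $Z$ is the infection pressure on her group;
- $\mathsf S\to\mathsf R$: $\kappa\nu_t$;
- $\mathsf I\to\mathsf R$: $\gamma$.

As in [9], the state $\mathsf R$ is absorbing.

### Public Health Policies and Individual Objectives

Each group has continuous reference levels $\lambda_t^{\mathsf S},\lambda_t^{\mathsf I},\lambda_t^{\mathsf R}\in(0,1]$. For followers, these are the guidelines. For indifferents, they equal $1,\xi_{\mathsf I},1$, where $\xi_{\mathsf I}$ is a constant. An individual minimizes

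$$
\mathbb E\int_0^T\Big[\big(c_\lambda(\lambda^{\mathsf S}_t-\alpha_t)^2+c_\nu\nu_t^2\big)\mathbf 1_{\mathsf S}(X_t)+\big((\lambda_t^{\mathsf I}-\alpha_t)^2+c_{\mathsf I}\big)\mathbf 1_{\mathsf I}(X_t)+(\lambda_t^{\mathsf R}-\alpha_t)^2\mathbf 1_{\mathsf R}(X_t)\Big]dt .
$$

### Equilibrium Notion

At an equilibrium, each group uses its best response $(\hat\alpha^k,\hat\nu^k)$ to $Z^k$, and

$$Z_t^k=\sum_l w(k,l)\,m^l\,\hat\alpha^l_t(\mathsf I)\,p_t^l(\mathsf I),$$

where $p^l_t$ is the state distribution of group $l$.

## Results and Discussion

### Equilibrium Characterization

Infected and recovered individuals choose their reference levels. The value of state $\mathsf R$ is zero, and that of state $\mathsf I$ is $L(t)=c_{\mathsf I}(1-e^{-\gamma(T-t)})/\gamma$. Let $u$ be the value of state $\mathsf S$ and put $\theta=\kappa^2/(4c_\nu)$. The forward-backward system of [10], with the constraint $\alpha\ge0$ made explicit, reads

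$$
\begin{aligned}
&\hat\alpha=\Big(\lambda^{\mathsf S}-\frac{\beta Z(L-u)}{2c_\lambda}\Big)^+,\qquad \kappa\hat\nu=2\theta u,\\
&-\dot u=c_\lambda(\lambda^{\mathsf S}-\hat\alpha)^2+\beta\hat\alpha Z(L-u)-\theta u^2,\qquad u(T)=0,\\
&\dot p(\mathsf S)=-(\beta\hat\alpha Z+2\theta u)\,p(\mathsf S),\qquad \dot p(\mathsf I)=\beta\hat\alpha Z\,p(\mathsf S)-\gamma\,p(\mathsf I).
\end{aligned}\tag{1}
$$

We identify equilibria with solutions of (1) for all groups, coupled through $Z$. A response is *interior* if the expression inside $(\cdot)^+$ is nonnegative at all times. The formulas in [10] are those of interior responses.

### Results and Observations

We use three metrics for an individual who is susceptible at time $0$. Her *cost* is $J=u(0)$. Her *burden* is her expected treatment cost,

$$B=c_{\mathsf I}\,\mathbb E\int_0^T\mathbf 1_{\mathsf I}(X_t)\,dt .$$

Her *coverage* is the probability that her vaccination plan succeeds by time $T$ if infection does not interrupt it:

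$$V=1-\exp\Big(-\int_0^T\kappa\hat\nu_t\,dt\Big).$$

We write $\phi=\sqrt{1-V}$. Formal statements and all proofs are in the Supporting Information.

#### Effects of Social Distancing Guidelines

Call two individuals *matched* if they have the same parameters and face the same $Z$. Let individual $0$ be a follower with an interior response, and let individual $1$ be a matched indifferent. Either one may be hypothetical, so the comparison applies to every group in any network. The follower always has $V_0\le V_1$. We say that the guideline *backfires* if $B_0>B_1$. Theorem B.2 gives the following.

| Guideline for susceptibles | Backfiring requires | In particular |
|---|---|---|
| constant | $\phi_0+\phi_1<1$ | $V_1>3/4$ |
| time-dependent | $\phi_1<-2\phi_0\log\phi_0$ | $V_1>1-1/e$ |

Neither condition can be improved. Every pair $0<\phi_1<\phi_0<1$ that satisfies one of them is approached by equilibria in which a guideline of that type backfires (Theorem D.1). Even for constant guidelines, $B_0/B_1$ can be arbitrarily large.

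For illustration, take the calibration of [10] with waning removed. There $\kappa=0.03$, $\gamma=0.143$ and $c_{\mathsf I}\le c_\nu$ in every group. Since $u\le c_{\mathsf I}/\gamma$, we get $\int_0^T\kappa\hat\nu\le T/317$. Responses to guidelines of at least $0.6$ are interior while prevalence stays below $40\%$. Under that condition, no such guideline can backfire on a horizon of at most $317$ days, however it is timed.

#### Effects of a Small Initial Seed

Consider a well-mixed population with a common recovery rate and constant reference levels. A fraction $\epsilon$ of every group is initially infected, and the rest are susceptible. Put

$$
r_k=\frac{m^k\beta^k\lambda^{k,\mathsf S}\lambda^{k,\mathsf I}}{\gamma},\qquad a_k=\frac{\theta^k\beta^k\lambda^{k,\mathsf S}c^k_{\mathsf I}}{\gamma},
$$

and suppose that the reproduction number $\mathcal R=\sum_kr_k$ exceeds one. Define $x>0$, $\varphi_k$ and $G$ by

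$$
\varphi_k=\frac1{1+a_kx},\qquad \sum_kr_k\varphi_k^2=1,\qquad G=\frac13\sum_kr_k(1-\varphi_k)(1+2\varphi_k).\tag{2}
$$

Let $\epsilon\to0$ with $T/\log(1/\epsilon)\to\infty$. Theorem C.2 shows that all equilibria satisfy

$$
V^k\to1-\varphi_k^2,\qquad \log(1/\epsilon)\,B^k\to \mathcal B_k:=\frac{\gamma G}{\theta^k}\,\varphi_k(1-\varphi_k).\tag{3}
$$

The population thus vaccinates exactly up to herd immunity while it waits for the outbreak. Static vaccination games likewise place voluntary coverage near the herd immunity level when the vaccine is cheap [4]. Here the waiting time makes it cheap. The factor $\varphi_k(1-\varphi_k)$ explains the number $3/4$, since it is largest at $\varphi_k=1/2$.

As an example, take the strict guideline $0.6$ of [10], with $\xi_{\mathsf I}=0.97$ and two matched groups of equal size. By (2) and (3), the followers have the higher limiting burden once $\beta/\gamma$ exceeds about $6.7$.

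#### Effects of Authority Perception

Formula (3) includes the feedback of behavior on the epidemic, so it also compares different equilibria. In this limit, Theorem C.3 shows the following.

- If every group has coverage at most $3/4$, then lowering any reference levels raises the burden of no group.
- At every coverage above $3/4$, there is a population in which a tighter guideline raises the total burden.
- Let a share $m$ of an otherwise homogeneous population follow a guideline $\lambda$ in all states, with $\xi_{\mathsf I}=1$. As $\beta/\gamma\to\infty$, the total burden relative to a population without followers tends to
$$(1-m+m\lambda^2)\,(1-m+m/\lambda).\tag{4}$$

The ratio (4) equals $\lambda$ at $m=1$ and exceeds $1/(4\lambda)$ at $m=1/2$. Full trust is therefore beneficial, while the trust of half the population can be arbitrarily harmful.

### Discussion

The trade-off observed in [10] can outweigh the direct benefit of distancing, but under our assumptions only at high coverage. Timing matters because a guideline that is strict only late in the epidemic discourages vaccination throughout the period before it. This is why time-dependent guidelines have the lower threshold. The results support trust-building when coverage is moderate, and they show that its benefit is not automatic when coverage is high.

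The study has several limitations. The constants $3/4$ and $1-1/e$ are derived for quadratic costs. We do not treat waning immunity or a binding constraint $\alpha\ge0$. The comparison of matched individuals is exact, but the comparison of populations is proved only in the small-seed limit. The small parameter in that limit is $1/\log(1/\epsilon)$, so (3) should not be read as a numerical forecast.

# Supporting Information

## A. From the Equilibrium System to Burden and Coverage

Throughout, **a prime denotes the backward derivative $-d/dt$**. We use Grönwall's inequality in the following form. If $F$ is locally Lipschitz on $[0,\tau)$, $F'\ge-C|F|$ almost everywhere, and $\liminf_{t\uparrow\tau}F\ge0$, then $F\ge0$.

For one individual, write $\lambda=\lambda^{\mathsf S}$ and

$$b=\beta Z,\qquad g=L-u,\qquad h=b\hat\alpha,\qquad H=\min_{\alpha\in[0,1]}\{c_\lambda(\lambda-\alpha)^2+b\alpha g\}.$$

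Let $n(t)$ be her expected treatment cost on $[t,T]$, given $X_t=\mathsf S$. Then $B=n(0)$ and

$$u'=H-\theta u^2,\qquad n'=h(L-n)-2\theta un,\qquad u(T)=n(T)=0.\tag{5}$$

The functions $0$ and $L$ are a subsolution and a supersolution of the first equation. Since $n$ is part of the total cost,

$$0\le n\le u\le L .$$

For $g\ge0$, the function $H$ is nondecreasing in $\lambda$ and in $g$, and $hg\le H\le b\lambda g$.

Put $\phi(t)=\exp(-\int_0^t\theta u)$, so that $\phi(T)=\sqrt{1-V}$. When written without an argument, $\phi$ means $\phi(T)$. The classical linearization of the Riccati equation gives

$$\ddot\phi(t)=\theta H\phi(t),\qquad\phi(0)=1,\qquad\dot\phi(T)=0.\tag{6}$$

**Remark A.1.** Equilibria exist for every $T$ by a routine argument. Given a continuous $Z$ with values in $[0,1]^K$, solve (1) for $u$, then for $p$, and recompute $Z$. This map is continuous by Grönwall's inequality. The transition rates are bounded because $u\le c_{\mathsf I}/\gamma$, so the image is equicontinuous. Schauder's theorem gives a fixed point.

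## B. Theoretical Results for Matched Individuals

**Assumption B.1.** Individuals $0$ and $1$ have the same parameters and face the same continuous $Z\ge0$. Their susceptible reference levels satisfy $0<\lambda_0(t)\le\lambda_1(t)\le1$. The response of individual $0$ is interior.

The case $\lambda_1\equiv1$ is that of an indifferent individual.

**Theorem B.2.** *Under Assumption B.1, we have $J_0\le J_1$ and $\phi_1\le\phi_0$, and the following hold.*

*(i) For any such reference levels,*
$$B_1-B_0\ \ge\ \Big(\frac{\phi_1}{\phi_0}+2\log\phi_0\Big)(J_1-J_0).$$
*In particular, $B_0\le B_1$ if $V_1\le1-1/e$.*

*(ii) If $\lambda_0$ and $\lambda_1$ are constant and $\phi_0+\phi_1\ge1$, then*
$$B_1-B_0\ \ge\ (\phi_0+\phi_1-1)(J_1-J_0)\ \ge\ 0 .$$
*In particular, $B_0\le B_1$ if $V_1\le3/4$.*

Intuitively, the follower always has the lower total cost. The theorem bounds from below the share of this saving that she takes in the form of better health.

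*Proof of Theorem B.2.* We derive equations for the differences in cost and burden, and then bound their ratio by a barrier.

**Step 0 (Difference equations).** Since $H$ is nondecreasing in $\lambda$, comparison in (5) gives $u_0\le u_1$. Hence $J_0\le J_1$, $\phi_1\le\phi_0$ and $g_1\le g_0$, and the response of individual $1$ is interior too. With $j=b^2/(2c_\lambda)$, we have

$$h_i=b\lambda_i-jg_i,\qquad H_i=b\lambda_ig_i-\tfrac12jg_i^2,\qquad jg_1\le jg_0\le b\lambda_0 .$$

Define

$$\delta=u_1-u_0,\quad D=n_1-n_0,\quad f=b(\lambda_1-\lambda_0),\quad \omega=\tfrac12j(g_0+g_1),\quad\Sigma=\theta(u_0+u_1).$$

Then $0\le\omega\le b\lambda_0$, $\;h_1-h_0=f+j\delta$, and $h_1=b\lambda_1-\omega+\frac12j\delta$. Subtracting the equations (5) gives, for either $i\in\{0,1\}$,

$$\delta'=fg_i-(b\lambda_{1-i}-\omega+\Sigma)\,\delta,\tag{7}$$

$$D'=f(L-n_i)+j\delta\Big(L-\frac{n_0+n_1}2\Big)-\theta\delta(n_0+n_1)-(b\lambda_{1-i}-\omega+\Sigma)\,D.\tag{8}$$

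By (7), there is $\tau\in[0,T]$ such that $\delta>0$ on $[0,\tau)$ and $\delta=0$ on $[\tau,T]$. By (8), $D(\tau)\ge0$. If $\tau=0$, the theorem follows, so we assume $\tau>0$.

**Step 1 (Barrier criterion).** Let $\Theta$ be bounded and locally Lipschitz on $[0,\tau)$, and put $\Psi=D-\Theta\delta$. Suppose that for almost every $t$ there is an index $i$ with

$$\Theta'\le\frac f\delta\,(L-n_i-\Theta g_i)+\omega-\theta(n_0+n_1)+\theta|\Psi|.\tag{9}$$

Since $n_i\le u_i$, the second term of (8) is at least $\omega\delta$. Therefore (7)–(9) give

$$\Psi'\ge-(b\lambda_{1-i}-\omega+\Sigma)\Psi-\theta\delta|\Psi|\ge-C|\Psi| .$$

Moreover $\Psi(t)\to D(\tau)\ge0$ as $t\uparrow\tau$. Hence $\Psi(0)\ge0$, that is,

$$B_1-B_0\ge\Theta(0)(J_1-J_0).$$

**Step 2 (Time-dependent guidelines).** Take

$$\Theta(t)=\exp\Big(-\int_t^T\theta\delta\Big)-2\int_t^T\theta u_0 .$$

Since $\Theta\le1$, we have $L-n_i-\Theta g_i\ge0$. Also

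$$\Theta'\le-\theta\delta\Theta-2\theta n_0=-\theta(n_0+n_1)+\theta\Psi .$$

Thus (9) holds, and $\Theta(0)=\phi_1/\phi_0+2\log\phi_0$.

If $V_1\le1-1/e$, then $\phi_0\ge\phi_1\ge e^{-1/2}$. The function $-2z\log z$ decreases on $[e^{-1/2},1]$, so $-2\phi_0\log\phi_0\le e^{-1/2}\le\phi_1$ and $\Theta(0)\ge0$. This proves (i).

**Step 3 (A bound on the cost difference).** From now on, $\lambda_0<\lambda_1$ are constant. Let $\varrho=\lambda_0/(2\lambda_1-\lambda_0)\in(0,1)$, and note that $\lambda_0-\varrho\lambda_1=\frac12(1-\varrho)\lambda_0$. Monotonicity of $H$ in $g$ and the bound $jg_1\le b\lambda_0$ give

$$H_0\ge b\lambda_0g_1-\tfrac12jg_1^2\ge\varrho H_1 .$$

Hence $(u_0-\varrho u_1)'\ge-\theta(u_0+\varrho u_1)(u_0-\varrho u_1)$, and so $u_0\ge\varrho u_1$. In particular, both $u_i$ are positive on $[0,\tau)$.

Put $d_i=\lambda_i\delta/(\lambda_1-\lambda_0)$, so that $f/\delta=b\lambda_i/d_i$. The inequality $u_0\ge\varrho u_1$ is equivalent to $d_0\le2u_0$. Since $d_1-u_1=d_0-u_0$, we obtain, for both $i$,

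$$d_i\le u_0+u_1,\qquad \frac f\delta\,(d_i-u_i)\le\frac f\delta\cdot\frac{d_0}2=\frac{b\lambda_0}2 .\tag{10}$$

**Step 4 (A corrected burden share).** On $[0,\tau)$, define

$$\zeta_i=2-\frac{2u_i-n_i}{\max(u_i,d_i)},\qquad\text{so that}\qquad \frac{n_i}{u_i}\le\zeta_i\le2 .$$

We claim that, almost everywhere,

$$\zeta_i'\le\frac{fL}\delta(1-\zeta_i)+\omega-\theta n_i.\tag{11}$$

The function $\zeta_i$ is the maximum of two $C^1$ functions, so it suffices to check each of them where it is active.

Suppose first that $d_i\le u_i$, so that $\zeta_i=n_i/u_i$. By (5) and $H_i\ge h_ig_i$,

$$\zeta_i'\le\frac{h_iL}{u_i}(1-\zeta_i)-\theta n_i .$$

Since $h_i/u_i\le b\lambda_i/d_i=f/\delta$ and $\zeta_i\le1$, this gives (11).

Suppose next that $d_i>u_i$. Put $y=u_i-n_i\in[0,u_i]$ and $\mu=2-\zeta_i=(u_i+y)/d_i\in[0,2]$. Using $2H_i=b\lambda_ig_i+h_ig_i$ in (5), and rescaling (7), we find

$$(u_i+y)'=b\lambda_ig_i-h_iy-2\theta u_iy,\qquad d_i'=b\lambda_ig_i-(b\lambda_{1-i}-\omega+\Sigma)d_i .$$

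Therefore

$$\mu'=\frac f\delta g_i(1-\mu)-\frac{h_iy}{d_i}+(b\lambda_{1-i}-\omega)\mu+\theta\,\frac{u_in_i+u_{1-i}(u_i+y)}{d_i}.$$

The last term is at least $\theta(u_0+u_1)n_i/d_i$, which is at least $\theta n_i$ by (10). We now use $g_i=L-u_i$, $\;h_i/d_i\le f/\delta$, $\;u_i+y=\mu d_i$ and (10) to get

$$
\begin{aligned}
\mu'-\frac{fL}\delta(1-\mu)-\theta n_i&\ge\Big(b\lambda_0-\omega-\frac f\delta(d_i-u_i)\Big)\mu\\
&\ge\Big(\frac{b\lambda_0}2-\omega\Big)\mu\ \ge\ -\frac{\omega\mu}2\ \ge\ -\omega .
\end{aligned}
$$

Since $\zeta_i'=-\mu'$ and $1-\zeta_i=\mu-1$, this is (11).

**Step 5 (Constant guidelines).** Put $\pi_*=\phi_0+\phi_1-1\ge0$ and $\pi_i(t)=1-\phi_i(t)$. Define

$$\Theta=\pi_*+\pi_0\zeta_0+\pi_1\zeta_1,\qquad \Pi=\pi_*+\pi_0+\pi_1\le1 .$$

We have $\pi_i'=-\theta u_i(1-\pi_i)$ and $u_i\zeta_i\ge n_i$. Hence (11) gives

$$(\pi_i\zeta_i)'\le-\theta n_i+\pi_i\Big(\frac{fL}\delta(1-\zeta_i)+\omega\Big).$$

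Summing over $i$ and using $\pi_0+\pi_1\le1$, we get

$$\Theta'\le\frac{fL}\delta(\Pi-\Theta)+\omega-\theta(n_0+n_1).$$

At each time, choose the index $i$ with the smaller ratio $n_i/u_i$. Then $\Theta\ge\Pi\,n_i/u_i$, and so

$$(L-n_i-\Theta g_i)-L(\Pi-\Theta)=L(1-\Pi)+\Theta u_i-n_i\ge(1-\Pi)(L-n_i)\ge0 .$$

Thus (9) holds, and $\Theta(0)=\pi_*$. Finally, $V_1\le3/4$ implies $\phi_0\ge\phi_1\ge1/2$. This proves (ii). ∎

## C. Theoretical Results for a Small Initial Seed

**Assumption C.1.** The population is well mixed, $\gamma^k=\gamma$ for all $k$, the reference levels are constant, and $\mathcal R>1$. Every group starts from $(p_0(\mathsf S),p_0(\mathsf I))=(1-\epsilon,\epsilon)$. With $\ell=\log(1/\epsilon)$, the horizon satisfies $T/\ell\to\infty$ as $\epsilon\to0$. All other parameters are fixed.

The sum $\sum_kr_k(1+a_kx)^{-2}$ decreases strictly from $\mathcal R$ to $0$, so (2) has a unique solution.

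**Theorem C.2.** *Under Assumption C.1, the limits (3) hold along any choice of equilibria. All responses are interior for small $\epsilon$.*

The proof follows $\ell^{-1}\log Z$ on the time scale $\ell$. The use of a constrained logarithmic limit to locate a concentration point is borrowed from adaptive dynamics [6].

*Proof of Theorem C.2.* Constants $C$ depend neither on $\epsilon$ nor on the equilibrium.

**Step 1 (Infections are rare).** All groups face the same $Z$, and

$$\dot Z=\gamma(R_t-1)Z,\qquad R_t=\sum_kr_k\frac{\hat\alpha_t^k}{\lambda^{k,\mathsf S}}\,p_t^k(\mathsf S)\le\bar R_t:=\sum_kr_k\phi_k(t)^2\le\mathcal R .$$

Since $Z_0=\epsilon\sum_km^k\lambda^{k,\mathsf I}\le\epsilon$, we have $Z\le\sqrt\epsilon$ up to time $t_1=\ell/(2\gamma\mathcal R)$. On $[0,t_1]$, each value function therefore satisfies $u'\le C\sqrt\epsilon-\theta u^2$. Comparison with the supersolution $1/(\theta(t_1-t))+C\sqrt\epsilon\,(t_1-t)$ gives

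$$B^k\le u^k(0)\le C/\ell .$$

Now $\int_0^Tp^k(\mathsf I)\le\epsilon/\gamma+B^k/c_{\mathsf I}^k$. Using also $\dot Z\le\gamma\mathcal RZ$ and $u^k(t)\le C\int_t^TZ$, we obtain

$$\int_0^TZ+\sup Z+\sup u^k\le C/\ell .$$

All responses are thus interior for small $\epsilon$. Uniformly in time,

$$\hat\alpha^k=\lambda^{k,\mathsf S}+O(\ell^{-1}),\qquad p_t^k(\mathsf S)=\phi_k(t)^2\big(1+O(\ell^{-1})\big),\qquad H^k=\beta^k\lambda^{k,\mathsf S}Z\big(L^k+O(\ell^{-1})\big).$$

**Step 2 (Compactness).** By (6), the functions $s\mapsto\phi_k(\ell s)$ are convex and nonincreasing. They are uniformly Lipschitz and lie in $[e^{-Cs},1]$. The measures $\ell^2Z_{\ell s}\,ds$ have bounded mass. Along a subsequence, the functions converge locally uniformly to positive limits $\Phi_k$, and the measures converge vaguely to a measure $\Lambda$ on $[0,\infty)$.

Since $L^k(\ell s)\to c_{\mathsf I}^k/\gamma$ locally uniformly, (6) gives, in the sense of distributions on $(0,\infty)$,

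$$\partial_s^2\Phi_k=a_k\Phi_k\Lambda,\qquad\Phi_k(0)=1.\tag{12}$$

Moreover, $\ell^{-1}\log Z_{\ell s}$ converges locally uniformly to

$$\Gamma(s)=-1+\gamma\int_0^s\Big(\sum_kr_k\Phi_k^2-1\Big).$$

This function is $C^1$ and concave, and it is nonpositive because $Z\le1$. Where $\Gamma<0$, the density $\ell^2Z_{\ell s}$ tends to zero locally uniformly. Hence $\Lambda$ is supported on $\{\Gamma=0\}$.

**Step 3 (Concentration at one time).** If $\Lambda=0$, each $\Phi_k$ is affine and bounded, hence equal to $1$. Then $\Gamma\to\infty$, which is impossible. So $\{\Gamma=0\}$ is a nonempty closed interval with left endpoint $s_*>0$. On this interval $\Gamma$ is maximal, and therefore $\sum_kr_k\Phi_k^2=1$.

If the interval has positive length, every $\Phi_k$ is constant on it. Being convex and nonincreasing, $\Phi_k$ is then constant on $[s_*,\infty)$, and (12) gives $\Lambda((s_*,\infty))=0$. In either case, $\Lambda$ is a point mass at $s_*$, of some size $A>0$.

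Each $\Phi_k$ is thus affine on $[0,s_*]$ and, being bounded, constant afterwards. The jump in its slope gives

$$\frac{1-\Phi_k(s_*)}{s_*}=a_kA\,\Phi_k(s_*).$$

Hence $\Phi_k(s_*)=1/(1+a_kAs_*)$. Comparing with (2), we find $As_*=x$ and $\Phi_k(s_*)=\varphi_k$. The equation $\Gamma(s_*)=0$ now reads

$$1=\gamma s_*\sum_kr_k\Big(\frac{1+\varphi_k+\varphi_k^2}3-\varphi_k^2\Big)=\gamma s_*G .$$

The limit is therefore the same along every subsequence.

**Step 4 (Burden).** Fix $s>s_*$. Convexity implies that the derivative of $\phi_k(\ell\,\cdot)$ at $s$ tends to that of $\Phi_k$, which is zero. So $\ell\,n^k(\ell s)\le\ell\,u^k(\ell s)\to0$. Consequently,

$$\ell B^k=\ell\int_0^{\ell s}h^kL^k\,\frac{p_t^k(\mathsf S)}{1-\epsilon}\,dt+o(1)\ \longrightarrow\ \frac{a_kA\varphi_k^2}{\theta^k}=\frac{\varphi_k(1-\varphi_k)}{\theta^ks_*}=\mathcal B_k .$$

**Step 5 (Coverage).** Monotonicity gives $\limsup\phi_k(T)\le\varphi_k$ for every $k$. Since all $r_k$ are positive, it remains to show that $\liminf\bar R_T\ge1$.

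Fix $\rho\in(0,1)$, and suppose that $\bar R$ reaches $1-\rho$ at a time $t_2\le T$. After that time, $Z_t\le C\ell^{-1}e^{-\gamma\rho(t-t_2)}$. It follows that $\int_{t_2}^Tu^k\le C/(\rho^2\ell)$, and so $\bar R_T\ge1-\rho-o(1)$. If $\bar R$ never reaches $1-\rho$, the same bound is immediate. Letting $\rho\to0$ completes the proof. ∎

We call $\sum_km^k\mathcal B_k$ the *total limiting burden*.

**Theorem C.3.** *Let all populations below satisfy Assumption C.1.*

*(i) Suppose that every group has limiting coverage at most $3/4$. Then lowering any of the reference levels increases no $\mathcal B_k$.*

*(ii) For every $V\in(3/4,1)$, there is a population of two matched groups, both with limiting coverage $V$, in which lowering the guideline for susceptible followers increases the total limiting burden.*

*(iii) Take matched followers and indifferents in proportions $m$ and $1-m$, with $\xi_{\mathsf I}=1$ and guideline $\lambda$ in all states. As $\beta\to\infty$, the total limiting burden divided by that of the population without followers tends to (4).*

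Part (i) also covers turning some indifferents into followers when $\lambda^{\mathsf I}\le\xi_{\mathsf I}$, since a group can first be split in two.

*Proof of Theorem C.3.* (i) Mark the original quantities with a tilde. The hypothesis says that $\tilde a_k\tilde x\le1$. The function $z/(1+z)^2$ increases on $[0,1]$, so lowering the reference levels does not increase $r_k(1+a_k\tilde x)^{-2}$. Hence $x\le\tilde x$ and $\varphi_k\ge\tilde\varphi_k\ge1/2$. Both $z(1-z)$ and $(1-z)(1+2z)$ decrease on $[1/2,1]$, and $r_k\le\tilde r_k$. Thus $G\le\tilde G$ and $\mathcal B_k\le\tilde{\mathcal B}_k$.

(ii) Put $\varphi=\sqrt{1-V}<1/2$. Take groups of equal size, with $\xi_{\mathsf I}=1$ and guidelines $\lambda^{\mathsf S}=1$, $\lambda^{\mathsf I}=\iota$. Choose $\beta$ so that $\mathcal R=\varphi^{-2}$. Both groups then have limiting coverage $V$.

Now lower $\lambda^{\mathsf S}$ to $\varphi/(1-\varphi)$. As $\iota\to0$, the followers' coefficient $r_0$ tends to zero. The changes in $x$, $G$ and $\varphi_1$ therefore vanish, while the new $\varphi_0$ tends to $1/2$. The total limiting burden is multiplied by a factor that tends to

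$$\frac12+\frac1{8\varphi(1-\varphi)}>1 .$$

(iii) Equation (2) becomes

$$\frac{1-m}{(1+a_1x)^2}+\frac{m\lambda^2}{(1+\lambda a_1x)^2}=\frac\gamma\beta ,$$

so $a_1x\sim\sqrt{\beta/\gamma}$. Hence

$$G\sim\frac\beta{3\gamma}(1-m+m\lambda^2),\qquad\sum_km^k\varphi_k(1-\varphi_k)\sim\sqrt{\frac\gamma\beta}\,\Big(1-m+\frac m\lambda\Big).$$

Dividing the product of these two expressions by its value at $m=0$ gives (4). ∎

## D. Sharpness of the Coverage Conditions

**Theorem D.1.** *Let $0<\varphi_1<\varphi_0<1$, and let $U$ be a neighborhood of $(\varphi_0,\varphi_1)$. In each case below, there is a well-mixed game of matched followers and indifferents with an equilibrium at which all responses are interior, $(\phi_0,\phi_1)\in U$ and $B_0>B_1$.*

*(i) $\varphi_0+\varphi_1<1$, with constant guidelines. Here $B_0/B_1$ can be taken arbitrarily close to $\varphi_0(1-\varphi_0)/(\varphi_1(1-\varphi_1))$.*

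*(ii) $\varphi_1<-2\varphi_0\log\varphi_0$, with time-dependent guidelines for susceptible and infected followers and a small $\xi_{\mathsf I}>0$.*

Taking $\varphi_0=1/2$ in (i) and $\varphi_0=e^{-1/2}$ in (ii) shows that neither $3/4$ nor $1-1/e$ can be increased. Letting $\varphi_1\to0$ in (i) makes $B_0/B_1$ arbitrarily large.

*Proof of Theorem D.1.* For (i), take the guideline $(\varphi_0^{-1}-1)/(\varphi_1^{-1}-1)\in(0,1)$ in all states. Choose $\beta$ so that $r_0\varphi_0^2+r_1\varphi_1^2=1$. Then $\mathcal R>1$, and $(\varphi_0,\varphi_1)$ solves (2). Remark A.1 and Theorem C.2 give the claim, because

$$\varphi_0(1-\varphi_0)-\varphi_1(1-\varphi_1)=(\varphi_0-\varphi_1)(1-\varphi_0-\varphi_1)>0 .$$

For (ii), we construct an example in a limiting problem and then realize it as an equilibrium.

**Step 1 (A limiting problem).** For a finite nonnegative measure $q$ on $[0,T)$, let $\Phi$ solve $\ddot\Phi=q\Phi$ with $\Phi(0)=1$ and $\dot\Phi(T)=0$. Equivalently,

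$$\Phi(t)=1-\int\min(t,s)\,\Phi(s)\,q(ds).$$

A solution with values in $(0,1]$ is obtained by integrating backward from $T$ and normalizing. It is unique because the kernel $\min(t,s)$ is positive semidefinite. Its Lipschitz constant is at most the mass of $q$. By the Arzelà–Ascoli theorem and uniqueness, both $\Phi(T)$ and $P(q)=\int\Phi^2\,dq$ are continuous under weak convergence of $q$.

**Step 2 (A long tail followed by a late wave).** Put $\psi=\varphi_1/\varphi_0\in(0,1)$. By hypothesis, we can choose $\sigma>0$ so small that

$$\psi+2\,\frac{1+\sigma}{1+2\sigma}\log\varphi_0<0 .\tag{13}$$

Define $t_1$ by $(1+t_1)^{-\sigma}=\varphi_0$, and let $T=t_1+M+1$ with $M$ large. Let $q_0$ have density $\sigma(1+\sigma)(1+t)^{-2}$ on $[0,t_1]$ and a point mass $\sigma/(1+t_1)$ at $t_1$. Then $\Phi_0(t)=(1+\min(t,t_1))^{-\sigma}$, so $\Phi_0(T)=\varphi_0$.

Let $q_1$ be $q_0$ plus a point mass $(1-\psi)/(\psi M)$ at $t_1+M$. Then $\Phi_1(T)=\psi\,\Phi_1(t_1)$. Put

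$$v_i=-\dot\Phi_i/\Phi_i,\qquad N_i(t)=\Phi_i(t)^{-2}\int_{(t,T]}\Phi_i^2\,dq_i .$$

Just after $t_1$, we have $v_0=N_0=0$, $\;v_1=(1-\psi)/M$ and $N_1=\psi v_1$. All four functions jump by the same amount at $t_1$. On $[0,t_1)$, where the measures have a common density $q$,

$$v_i'=q-v_i^2,\qquad N_i'=q-2v_iN_i .$$

Hence $v_1-v_0>0$ there, and the ratio $(N_1-N_0)/(v_1-v_0)$ has backward derivative $-(N_0+N_1)$. This gives

$$\frac{P(q_1)-P(q_0)}{v_1(0)-v_0(0)}=\psi-\int_0^{t_1}(N_0+N_1)\,dt .$$

As $M\to\infty$, we have $v_1\to v_0$ and $N_1\to N_0$ uniformly on $[0,t_1)$. In particular, $\Phi_1(T)\to\varphi_1$. Direct integration gives

$$N_0(t)\ge\frac{1+\sigma}{1+2\sigma}\cdot\frac\sigma{1+t},\qquad t<t_1 .$$

Since $\sigma\log(1+t_1)=-\log\varphi_0$, inequality (13) shows that $P(q_1)<P(q_0)$ for large $M$. Fix such an $M$ with $(\Phi_0(T),\Phi_1(T))$ in the interior of $U$.

**Step 3 (Approximation by individual problems).** Fix $\gamma,\kappa,c_\lambda,c_{\mathsf I}$. The function $L$ is positive on $[0,T-1]$, and $q_0\le q_1$. By mollifying and adding a small constant, we can therefore choose continuous functions $0<\hat b_0\le\hat b_1$ on $[0,T]$ with $\hat b_iL\,dt$ weakly close to $q_i$. Put

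$$b=\hat b_1/\theta,\qquad\lambda_0=\hat b_0/\hat b_1,\qquad\lambda_1=1 .$$

Let $c_\nu\to0$, so that $\theta\to\infty$. Then $b$ and $u_i$ tend to zero uniformly, and the responses become interior. Both $\theta H_i$ and $\theta h_iL$ converge uniformly to $\hat b_iL$. Moreover,

$$\theta B_i=\int_0^T\theta h_iL\,e^{-\int_0^th_i}\,\phi_i(t)^2\,dt .$$

By (6) and Step 1, the pair $(\phi_i,\theta B_i)$ can be made arbitrarily close to $(\Phi_i(T),P(q_i))$. Fix the choices so that $(\phi_0,\phi_1)\in U$ and $B_0>B_1$.

**Step 4 (Realization as an equilibrium).** Take two groups of equal size, each with an initially infected fraction $\epsilon\in(0,1)$. The susceptible controls and the distributions $p^0,p^1$ depend on $\beta$ and $Z$ only through $b$. They do not depend on the reference levels for the infected state. Also, $p^0_t(\mathsf I)\ge\epsilon e^{-\gamma T}$.

Choose $\beta$ so large that $Z:=b/\beta\le\frac12\epsilon e^{-\gamma T}$, and set

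$$\xi_{\mathsf I}=\min_tZ_t>0,\qquad\lambda_t^{0,\mathsf I}=\frac{2Z_t-\xi_{\mathsf I}\,p_t^1(\mathsf I)}{p_t^0(\mathsf I)}\in(0,1].$$

This guideline is continuous, and $Z=\frac12\lambda^{0,\mathsf I}p^0(\mathsf I)+\frac12\xi_{\mathsf I}\,p^1(\mathsf I)$. The responses of Step 3 therefore form an equilibrium. ∎
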